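# A Morse lemma for efficient sets of convex interval valued optimization problems on pinched Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study geodesically convex interval valued problems on a Hadamard manifold of dimension $n\ge2$ with sectional curvature in $[-b^2,-1]$. Suppose that the two endpoint functions have no common minimizing sequence. We prove that the efficient set is nonempty and homeomorphic to an interval. Its portion between two weighted-sum solutions with weights $\lambda<\mu$ lies within Hausdorff distance $C(n,b)\max\{L^{1/(2n-2)},L\}$ of the geodesic joining them, where $L=\log(\mu/\lambda)$. The constant is independent of the objective, and no smoothness, strict convexity or coercivity is assumed. The linear growth is optimal on every such manifold. The exponent $1/(2n-2)$ is optimal over this class of manifolds for each $n$ and each $b>1$. On real hyperbolic space the optimal exponent is $1/2$ and the constant is absolute. No bound of this kind holds in the Euclidean plane.

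## 1. Introduction

Interval optimization deals with a cost that is known only to lie between two bounds. The objective has the form $f=[\underline f,\overline f]$, and a point is efficient when neither endpoint can be lowered without raising the other [3]. There is usually a continuum of such points. To solve the problem, one must show that they exist and find where they lie.

Nguyen et al. [1,2] raised these questions on Hadamard manifolds. In [2, Section 3.1] they consider uniqueness under strict convexity and existence under a compactness assumption. They also propose an attractive answer to the question of location: for strictly convex endpoints, the whole geodesic joining the minimizers of $\underline f$ and $\overline f$ is efficient [2, Theorem 3.2]. This holds for quadratics with proportional Hessians [4], but it fails in general (Example 3.1). In Euclidean space even an approximate version cannot hold uniformly, because a linear change of variables magnifies any deviation without changing the objective values.

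Accordingly, the positive results known to us impose conditions on the objective. Zamani et al. [5] locate minimizers of Euclidean sums in terms of smoothness and strong convexity constants. Liu et al. [6] prove convergence of an interpolation scheme for Riemannian Pareto curves under regularity assumptions.

We show that pinched negative curvature makes the geodesic picture of [2] correct up to a universal error. The main results are as follows.

- The distance from an efficient point to the geodesic joining two feasible points, one better in each endpoint, is bounded in terms of a ratio of trade-off rates (Theorem 3.2).
- A convex problem has an efficient point exactly when its endpoints have a common minimizer or have no common minimizing sequence. In the second case the efficient set is an arc (Theorem 4.1).
- In that case, geodesics between weighted-sum solutions approximate the arc at a rate independent of the objective (Theorem 4.2).
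- Both exponents in the estimate are sharp over the class of pinched manifolds (Theorem 5.1).

The name refers to the Morse lemma, by which quasi-geodesics in negative curvature stay near geodesics [7, Theorem III.H.1.7]. Our hypothesis concerns only objective values, and our proof does not use that lemma.

The underlying obstruction has a known qualitative form. Nonconstant affine functions force a manifold to split [8]. The functions $\langle v,\exp_x^{-1}(\cdot)\rangle$, treated as affine in [2, Lemma 2.5], are affine for all $v$ only in flat space [9]. Closest to our argument, Criscitiello and Boumal [10, Section 8 and Proposition 55] exhibit obstructions to convex interpolation on hyperbolic space. They also show that the Hessian of a smooth convex function there can vanish only at a critical point. We need a quantitative form for nonsmooth functions, in variable curvature, on arbitrarily thin convex sets and without a Lipschitz constant. Theorem 3.1 provides it by a volume argument.

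Section 2 collects notation and comparison estimates. Section 3 proves the main estimate, and Section 4 applies it to solvability and computation. Sharpness is treated in Section 5, and Section 6 lists open questions.

## 2. Preliminaries

### 2.1. Interval valued functions and efficient points

For closed bounded intervals, $[\underline a,\overline a]\preceq_{LU}[\underline c,\overline c]$ means $\underline a\le\underline c$ and $\overline a\le\overline c$. We write $\prec_{LU}$ if, in addition, the intervals differ. Let $\mathcal M$ be a Hadamard manifold and consider

$$\min_{w\in\mathcal X} f(w)=[\underline f(w),\overline f(w)].\tag{1}$$

A point $z\in\mathcal X$ is *efficient* if no $w\in\mathcal X$ satisfies $f(w)\prec_{LU}f(z)$. The set of efficient points is denoted by $\mathcal E$. Convexity on $\mathcal M$ always means geodesic convexity.

**Assumption 2.1.** The manifold $\mathcal M$ has dimension $n\ge2$ and sectional curvature in $[-b^2,-1]$. The set $\mathcal X$ is nonempty, closed and convex, and $\underline f,\overline f:\mathcal M\to\mathbb R$ are convex.

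This assumption is in force except in the Euclidean examples. It covers the unconstrained problem of [2], and the constrained problem with convex constraints $G_i\preceq_{LU}0$.

We write $\overrightarrow{pq}=\exp_p^{-1}q$, denote the geodesic segment by $[p,q]$, and set

$$H_{p,t}(q)=\exp_p(t\,\overrightarrow{pq}),\qquad t\in\mathbb R.$$

A *line* is a complete geodesic. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $n$ and $b$.

We use the following standard facts [7,11,12]. Real convex functions on $\mathcal M$ are locally Lipschitz. The distance $d$ is jointly convex. The distance to a closed convex set is convex, and the projection onto that set is $1$-Lipschitz. Given points $q_i$ and probability weights $m_i$, their *barycenter* is the unique $p$ with $\sum m_i\overrightarrow{pq_i}=0$. It depends smoothly on the points, lies in their closed convex hull, and satisfies Jensen's inequality for convex functions.

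### 2.2. Comparison estimates

Put $|v\wedge w|^2=|v|^2|w|^2-\langle v,w\rangle^2$ and $A(p,q,r)=|\overrightarrow{pq}\wedge\overrightarrow{pr}|$. Below, $\Pi$ denotes parallel transport to $p$ along the geodesic from the base point of the vector.

**Lemma 2.1.** *Let $p,q,r$ have mutual distances at most $\ell\le1$.*

*(i) On the unit ball about $p$ we have $|\xi|\lesssim|d\exp_p^{-1}\xi|\le|\xi|$. Hence $H_{p,t}$ has Jacobian $\gtrsim t^n$ there for $0<t\le1$.*

*(ii) If $p\ne q$, then $A(p,q,r)\asymp d(p,q)\,d(r,\text{line }pq)$. Thus $A$ is symmetric up to constant factors. If the three points lie within $\tau$ of some line, then $A(p,q,r)\lesssim\ell\tau$.*

*(iii) The Hessian of $\frac12d(q,\cdot)^2$ at $p$ is $I+E_q$, where*
$$\langle E_q\xi,\xi\rangle\asymp|\xi\wedge\overrightarrow{pq}|^2,\qquad |E_q\xi|\lesssim\ell\,|\xi\wedge\overrightarrow{pq}|.$$

*(iv) $|\Pi\overrightarrow{qr}-\overrightarrow{pr}+\overrightarrow{pq}|\lesssim\ell A(p,q,r)$.*

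*(v) Let $k\in\{1,2\}$, $\zeta\in T_p\mathcal M$ and $\zeta'=dH_{q,-k}\zeta$. Then*
$$|\Pi\zeta'+k\zeta|\lesssim\ell\,|\zeta\wedge\overrightarrow{pq}|,\qquad |\zeta'|^2=k^2|\zeta|^2+O(|\zeta\wedge\overrightarrow{pq}|^2).$$

**Proof.** Part (i) is Rauch's theorem, and it gives the first assertion of (ii). For the last assertion, the projection of one point onto the line lies between the other two projections. By convexity of $d$, that point is within $2\tau$ of the opposite side.

By Hessian comparison, $E_q$ vanishes on $\overrightarrow{pq}$ and has eigenvalues $\asymp d(p,q)^2$ on the orthogonal complement. This proves (iii).

Along the geodesic $c:[0,1]\to\mathcal M$ from $p$ to $q$, the covariant derivative of $\overrightarrow{c(t)r}$ is $-\dot c-E_r\dot c$. By (ii) and (iii), $|E_r\dot c|\lesssim\ell A(p,q,r)$. Integration gives (iv).

For (v), parametrize the line $qp$ by arc length $s$ from $q$. In a parallel frame, the normal Jacobi fields vanishing at $q$ have the form $J(s)=sB(s)J'(0)$, where $B(s)=I+O(s^2)$ and $\|B(s)^{-1}\|\le1$ for $|s|\le2$. Therefore $\Pi\zeta'=-k\zeta+e$, where $e\perp\overrightarrow{pq}$ and $|e|\lesssim d(p,q)|\zeta\wedge\overrightarrow{pq}|$. Both estimates follow. ∎

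**Lemma 2.2.** *Let $z\ne x,y$, let $\rho=d(z,[x,y])$, and let $\pi-\alpha$ be the angle between $[z,x]$ and $[z,y]$.*

*(i) $\tanh\rho\le\alpha\min\{1,d(z,x),d(z,y)\}$.*

*(ii) The points of $[z,x]$ and $[z,y]$ at distance $\rho/2$ from $z$ are at most $2e^{-\rho/2}$ apart.*

**Proof.** Assume $\rho>0$. Passing to the comparison triangle in $\mathbb H^2$ decreases neither $\rho$, nor the angle at $z$, nor distances between points on the sides.

Part (i) is trivial if $\alpha\ge1$. Otherwise the altitude $\bar\rho$ of the comparison triangle divides its angle at $z$ into two acute angles, each at least $\pi/2-\alpha$. The right triangle formula gives $\tanh\bar\rho\le\sin\alpha\,\tanh d(z,x)$, and likewise for $y$.

For (ii), the opposite side of the comparison triangle lies in a half-plane at distance $\bar\rho$ from the vertex. It therefore subtends an angle at most $4\arctan e^{-\rho}$. The required distance is at most $4e^{-\rho}\sinh(\rho/2)$. ∎

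## 3. Location of efficient points

### 3.1. A three-point inequality

If two convex functions have a nearly constant sum, each is nearly affine. The next theorem says that such a function cannot be nearly constant along a segment of definite length while varying in another direction.

**Theorem 3.1.** *Under Assumption 2.1 there are $\ell_0\in(0,1)$ and $C_0>0$, depending only on $n,b$, with the following property. Let $u,u^*:\mathcal M\to\mathbb R$ be convex, with $u+u^*\ge0$ on a closed convex set containing $p_1,p_2,p_3$. Suppose that these points have mutual distances less than $\ell_0$ and that $(u+u^*)(p_i)\le\varepsilon$ for each $i$. Then*

$$d(p_1,p_2)^{2n-2}\,|u(p_3)-u(p_1)|\le C_0\big(\varepsilon+|u(p_2)-u(p_1)|\big).\tag{2}$$

**Proof.** We construct a map from barycenters that would be constant in flat space. Curvature gives its image a definite volume, while $u$ is nearly constant on that image.

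*Step 1: convex sets adapted to the triangle.* We may assume $\varepsilon>0$ and $p_1\neq p_2$. On the closed convex hull of the three points, $0\le u+u^*\le\varepsilon$. Hence $|u+u^*|\le2\varepsilon$ on a closed convex neighbourhood $D_0$ of this hull. Only this last inequality will be used. By continuity, we may therefore move $p_3$ slightly and assume that the points do not lie on a line.

Let $\Gamma$ be a longest side, $\ell$ its length, and $\tau\in(0,\ell]$ its distance from the opposite vertex. Put

$$D=\{w\in D_0:d(w,\Gamma)\le2\tau\}.$$

This compact convex set has positive volume and diameter at most $5\ell$. Since $\Gamma$ is longest, the projection of the opposite vertex onto its line lies in $\Gamma$. Lemma 2.1(ii) gives

$$A(p_1,p_2,p_3)\asymp\ell\tau,\qquad A(p,q,r)\lesssim\ell\tau\quad(p,q,r\in D).\tag{3}$$

In particular, every line is at distance $\gtrsim\tau$ from some vertex.

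Let $o$ be the barycenter of the vertices with equal weights. Choose a vertex $a$ with $d(o,a)\ge\ell/2$, and let $\gamma$ be the line $oa$. For a constant $\eta\in(0,1/4)$, to be fixed in Step 2, define the compact convex set

$$K=\{w\in D:d(w,o)\le\eta\ell,\ d(w,\gamma)\le\eta\tau\}.$$

Until $\eta$ is fixed, implicit constants do not depend on it. We take $\ell_0\le1/100$ with $\ell_0^2/\eta$ sufficiently small. By (3), $D$ lies within $O(\tau)$ of $\gamma$. Thus $H_{o,c\eta}(D)\subset K$ for a constant $c>0$, and

$$\operatorname{vol}K\gtrsim\eta^n\operatorname{vol}D.\tag{4}$$

Let $Tw$ be the barycenter of $w,p_1,p_2,p_3$ with weights $\frac12,\frac16,\frac16,\frac16$. The point $p=Tw$ satisfies

$$\overrightarrow{pw}+\tfrac13\textstyle\sum_i\overrightarrow{pp_i}=0.\tag{5}$$

We claim that $T(K)\subset K$. For $w\in K$ we have $p\in D$. Since $\sum\overrightarrow{op_i}=0$, Lemma 2.1(iv) and (3) give $|\overrightarrow{pw}+\overrightarrow{po}|\lesssim\ell^2\tau$. By strong convexity of $d(w,\cdot)^2+d(o,\cdot)^2$, the point $p$ is within $O(\ell^2\tau)$ of the midpoint of $[o,w]$. That midpoint is within $\eta\ell/2$ of $o$ and within $\eta\tau/2$ of $\gamma$. The choice of $\ell_0$ proves the claim.

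*Step 2: a strict contraction.* For $p\in K$, split $\zeta=\zeta^\parallel+\zeta^\perp\in T_p\mathcal M$ relative to $\overrightarrow{pa}$, and put

$$N(\zeta)^2=\tau^2|\zeta^\parallel|^2+\ell^2|\zeta^\perp|^2.$$

We have $|\zeta\wedge\overrightarrow{pa}|\ge\ell|\zeta^\perp|/4$. Some vertex $a'$ is at distance $\gtrsim\tau$ from the line $pa$, so $\tau|\zeta^\parallel|\lesssim|\zeta\wedge\overrightarrow{pa'}|+\ell|\zeta^\perp|$. Consequently,

$$\textstyle\sum_i|\zeta\wedge\overrightarrow{pp_i}|^2\gtrsim N(\zeta)^2.\tag{6}$$

Call $v\in T_p\mathcal M$ *short* if $|v|\lesssim\eta\ell$ and $|v^\perp|\lesssim\eta\tau$. For such $v$,

$$|\zeta\wedge v|\le|\zeta^\parallel||v^\perp|+|\zeta^\perp||v|\lesssim\eta N(\zeta).\tag{7}$$

For every $q\in K$ the vector $\overrightarrow{pq}$ is short, by Lemma 2.1(ii), because $p,q,a$ lie within $\eta\tau$ of $\gamma$.

Given $P,Q\in K$, consider

$$W_{P,Q}=H_{P,-2}\circ H_{Q,-1}\circ T.$$

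For $w\in K$ and $\xi\in T_w\mathcal M$, write

$$p=Tw,\qquad w'=H_{Q,-1}(p),\qquad \zeta=dT\,\xi,\qquad \zeta'=dH_{Q,-1}\zeta.$$

Differentiating (5) gives

$$d\exp_p^{-1}\xi=\big(2I+E_w+\tfrac13\textstyle\sum_iE_{p_i}\big)\zeta.$$

By Lemma 2.1(i), (iii) and (6), there is $c_1=c_1(n,b)>0$ with

$$|\xi|^2\ge4|\zeta|^2+c_1N(\zeta)^2,\qquad|\zeta|\gtrsim|\xi|.\tag{8}$$

Lemma 2.1(v) and (7) give

$$|\zeta'|^2=|\zeta|^2+O(\eta^2N(\zeta)^2),\qquad \Pi\zeta'=-\zeta+O(\eta N(\zeta)).$$

By Lemma 2.1(iv), the vector $\Pi\overrightarrow{w'P}=\overrightarrow{pP}-2\overrightarrow{pQ}+O(\ell^2\tau)$ is short. Hence $|\zeta'\wedge\overrightarrow{w'P}|\lesssim\eta N(\zeta)$. A second application of Lemma 2.1(v) yields

$$|dW_{P,Q}\,\xi|^2=4|\zeta|^2+O(\eta^2N(\zeta)^2).$$

In view of (8), we can now fix $\eta=\eta(n,b)$ so that

$$|\xi|^2-|dW_{P,Q}\,\xi|^2\ge\tfrac12c_1N(dT\,\xi)^2.\tag{9}$$

Thus $\|dW_{P,Q}\|<1$ on the convex set $K$, and $W_{P,Q}$ has at most one fixed point in $K$.

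At a fixed point, $U=dW_{P,Q}$ is an endomorphism, and

$$2\langle(I-U)\xi,\xi\rangle\ge|\xi|^2-|U\xi|^2.$$

A real matrix with positive definite symmetric part has determinant at least that of its symmetric part (the Ostrowski–Taussky inequality). Therefore (8) and (9) give

$$\det(I-U)\gtrsim\tau^2\ell^{2n-2}.\tag{10}$$

*Step 3: a set of definite volume.* For $w\in K$, the midpoints of the segments $[Tw,w']$, $w'\in K$, form a subset of $K$ of volume $\gtrsim\operatorname{vol}K$. By Fubini's theorem there is $Q\in K$ such that

$$K_Q=\{w\in K:H_{Q,-1}(Tw)\in K\}$$

has volume $\gtrsim\operatorname{vol}K$. Fix this $Q$. With $w'=H_{Q,-1}(Tw)$, define the smooth map

$$P(w)=H_{w',1/3}(w).$$

For $w\in K_Q$ we have $P(w)\in K$, and $w$ is a fixed point of $W_{P(w),Q}$. By Step 2, $P$ is injective on $K_Q$.

Differentiating the identity $w=W_{P(w),Q}(w)$ gives $I-U=G\circ dP$, where $G$ is the differential of $H_{w',3}$ at $P(w)$. Since $\|G\|\lesssim1$, it follows from (4), (10) and the change of variables formula that $\Sigma=P(K_Q)\subset D$ satisfies

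$$\operatorname{vol}\Sigma\gtrsim\tau^2\ell^{2n-2}\operatorname{vol}D.\tag{11}$$

*Step 4: packing.* Put

$$\sigma=d(p_1,\cdot)^2-d(p_2,\cdot)^2,\qquad F=\Big(\frac u\varepsilon,\frac{\sigma}{\ell^2\tau^2}\Big).$$

If $p$ is the barycenter of points $q_i\in D$ with weights $m_i$, then

$$F(p)=\textstyle\sum m_iF(q_i)+O(1).\tag{12}$$

For the first component, apply Jensen's inequality to $u$ and $u^*$ and use $|u+u^*|\le2\varepsilon$. For the second, Lemma 2.1(iii) and (3) show that $(\sigma\circ c)''=O(\ell^2\tau^2)$ along every geodesic $c:[0,1]\to D$. Thus $\sigma(q_i)=\sigma(p)+d\sigma(\overrightarrow{pq_i})+O(\ell^2\tau^2)$, and we average.

Let $\bar F=\frac13\sum F(p_i)$. For $w\in K_Q$, three applications of (12) give

$$\begin{aligned}2F(Tw)&=F(w)+\bar F+O(1),\\ 2F(Q)&=F(Tw)+F(w')+O(1),\\ 3F(P(w))&=F(w)+2F(w')+O(1).\end{aligned}$$

Hence $3F(P(w))=4F(Q)-\bar F+O(1)$, and $F(\Sigma)$ has diameter $O(1)$.

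Let $\Delta$ be the area of the planar triangle with vertices $F(p_i)$. For any $R>0$, a maximal $R$-separated subset of this triangle has at least $\Delta/(\pi R^2)$ points. By (12), each of them is within $O(1)$ of $F(q_j)$ for some barycenter $q_j$ of $p_1,p_2,p_3$. If $R=R(n,b)$ is large, (12) shows that the sets $H_{q_j,1/2}(\Sigma)\subset D$ are disjoint. Each has volume $\gtrsim\operatorname{vol}\Sigma$. By (11),

$$\Delta\,\tau^2\ell^{2n-2}\lesssim1.$$

Finally, let $r=d(p_1,p_2)$. We have $\sigma(p_2)-\sigma(p_1)=2r^2$ and $|\sigma(p_3)-\sigma(p_1)|\le2\ell^2$, so

$$\varepsilon\ell^2\tau^2\Delta\ge r^2|u(p_3)-u(p_1)|-\ell^2|u(p_2)-u(p_1)|.$$

The last two inequalities imply

$$\ell^{2n-4}r^2|u(p_3)-u(p_1)|\lesssim\varepsilon+\ell^{2n-2}|u(p_2)-u(p_1)|.$$

Since $r\le\ell\le1$, this proves (2). ∎

### 3.2. The geodesic estimate

For $t\ge0$, define $\omega_n(t)=\max\{t^{1/(2n-2)},t\}$.

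**Theorem 3.2.** *Let Assumption 2.1 hold, and let $z$ be an efficient point of (1). Suppose that $x,y\in\mathcal X$ satisfy $\underline f(x)<\underline f(z)$ and $\overline f(y)<\overline f(z)$. Put*

$$\Lambda=\frac{\overline f(x)-\overline f(z)}{\underline f(z)-\underline f(x)}\cdot\frac{\underline f(y)-\underline f(z)}{\overline f(z)-\overline f(y)}.\tag{13}$$

*Then $\Lambda\ge1$ and*

$$d(z,[x,y])\le C(n,b)\,\omega_n(\log\Lambda).\tag{14}$$

*On the hyperbolic space $\mathbb H^n$, the right side may be replaced by $C\omega_2(\log\Lambda)$ with an absolute constant $C$.*

**Proof.** The set $\{(\underline f(w)-\underline f(z),\overline f(w)-\overline f(z)):w\in\mathcal X\}+\mathbb R^2_+$ is convex and misses the open negative quadrant. By separation there are $\kappa_1,\kappa_2\ge0$, not both zero, such that

$$g=\kappa_1(\underline f-\underline f(z)),\qquad h=\kappa_2(\overline f-\overline f(z))$$

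satisfy $g+h\ge0$ on $\mathcal X$. Evaluation at $x$ and $y$ shows that both multipliers are positive.

The numbers $-h(x)/g(x)$ and $-g(y)/h(y)$ are at least $1$, and their product is $\Lambda$. Since $g(z)=h(z)=0$, convexity gives

$$g(x')<0,\quad h(x')\le-\Lambda g(x'),\qquad h(y')<0,\quad g(y')\le-\Lambda h(y')\tag{15}$$

for all $x'\in[z,x]\setminus\{z\}$ and $y'\in[z,y]\setminus\{z\}$. Put $\rho=d(z,[x,y])$.

*Step 1: the estimate at small scales.* Choose $x',y'$ at distances $\min\{\ell_0/3,d(z,x)\}$ and $\min\{\ell_0/3,d(z,y)\}$ from $z$. Since $g(x')<0<-h(y')\le g(y')$, there is an interior point $m$ of $[x',y']$ with $g(m)=0$.

Let $p_3$ be one of $x',y'$ at which $|g|$ is largest. By (15), $g+h\le(\Lambda-1)|g(p_3)|$ at $x'$ and $y'$, and hence at $m$. Theorem 3.1, applied to $g,h$ and the points $z,m,p_3$, gives

$$d(z,m)^{2n-2}\lesssim\Lambda-1.$$

By Lemma 2.1(iv), $\overrightarrow{zx'}$ and $\overrightarrow{zy'}$ differ by $O(d(z,m))$ from the transports of $\overrightarrow{mx'}$ and $\overrightarrow{my'}$, which point in opposite directions. The number $\alpha$ of Lemma 2.2 therefore satisfies

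$$\alpha\min\{d(z,x'),d(z,y')\}\lesssim d(z,m).$$

Lemma 2.2(i) now gives

$$\tanh\rho\lesssim(\Lambda-1)^{1/(2n-2)}.\tag{16}$$

*Step 2: a value function.* We next prove that $\rho\lesssim1+\log\Lambda$. Put $r=\ell_0/2$ and fix $k=k(n,b)\in(0,1/4)$ so small that

$$(r/2)^{2n-2}(k-2k^2)>4C_0k^2.\tag{17}$$

Let $R=\rho/2$ and $\delta=2e^{-R}$. It suffices to derive a contradiction from

$$R>4,\qquad 16\delta<\min\{k,r\},\qquad \cosh\big(k(R/4-1)\big)>80\Lambda^2.\tag{18}$$

Let $x(s),y(s)$ be the unit speed geodesics from $z$ towards $x,y$. After exchanging $(g,x)$ with $(h,y)$ if necessary, and multiplying $g,h$ by the same constant, we have $h(y(R))=-1\le g(x(R))$. Then (15) and convexity give, for $0\le s\le R$,

$$g(x(s))\le0,\quad h(x(s))\le\Lambda,\qquad g(y(s))\le\Lambda,\quad h(y(s))\le-s/R.\tag{19}$$

By Lemma 2.2(ii), all these points lie in the compact convex set

$$Y=\{w\in\mathcal X:d(w,[z,x(R)])\le\delta\}.$$

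The convex functions $s_+=d(z,\cdot)$ and $s_-=d(x(R),\cdot)-R$ satisfy $0\le s_++s_-\le2\delta$ on $Y$. Define

$$v(s,t)=\inf\{h(w):w\in Y,\ g(w)\le t,\ s_+(w)\le s,\ s_-(w)\le2\delta-s\}.$$

This is a convex function from $\mathbb R^2$ to $(-\infty,+\infty]$, and finite values are attained. We have $v(s,t)\ge-t$ and

$$h(w)\ge v(s_+(w),g(w))\qquad(w\in Y).\tag{20}$$

By (19), $v\le\Lambda$ on $[0,R]\times[0,\infty)$ and $v\le-1/4$ on $[R/4,R]\times[\Lambda,\infty)$.

*Step 3: touching from above.* We argue as in the comparison principle for Monge–Ampère equations. On $[R/4,3R/4]\times(0,\infty)$ consider the continuous function

$$\frac{t\,(v(s,t)+1/4)}{\cosh(k(s-R/2))}.$$

It tends uniformly to zero as $t\to0$, is nonpositive for $t\ge\Lambda$, and is at least $1/64$ at $(R/2,1/8)$. It therefore attains a maximum $\beta\ge1/64$ at some $(s_1,t_1)$ with $0<t_1<\Lambda$. There $\cosh(k(s_1-R/2))\le80\Lambda^2$, so $|s_1-R/2|<R/4-1$ by (18).

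On this strip, the function

$$\psi(s,t)=\beta\cosh(k(s-R/2))/t-1/4$$

lies above $v$ and touches it at the interior point $(s_1,t_1)$. Since $v$ is convex, the tangent plane $\psi_0(s,t)=c_0+\nu s-\kappa t$ of $\psi$ at that point lies below $v$ on all of $\mathbb R^2$. With $B=\psi(s_1,t_1)+1/4>0$, we have $\kappa=B/t_1$ and $|\nu|\le kB$.

Set $\chi=-\nu s_+$ if $\nu\le0$, and $\chi=\nu s_-$ otherwise. Then $\chi$ is convex and $0\le\chi+\nu s_+\le2\delta|\nu|$ on $Y$. By (20), the convex functions

$$u=\kappa g,\qquad u^*=h+\chi-c_0$$

satisfy $u+u^*\ge0$ on $Y$.

Put $(s_2,t_2)=(s_1+r,t_1)$ and $(s_3,t_3)=(s_1,(1+k)t_1)$. At all three points $(s_i,t_i)$ we have $\psi-\psi_0\le k^2B$, because $e^{kr}-1-kr\le k^2$ and $(1+k)^{-1}-1+k\le k^2$.

Let $p_i$ attain $v(s_i,t_i)$. The constraints give $s_i-2\delta\le s_+(p_i)\le s_i$, and hence $d(p_i,x(s_i))\le4\delta$. Thus the $p_i$ have mutual distances less than $\ell_0$, and $d(p_1,p_2)\ge r/2$. Moreover,

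$$u(p_i)\le\kappa t_i,\qquad u^*(p_i)\le k^2B+4\delta|\nu|-\kappa t_i\le2k^2B-\kappa t_i.$$

With $\varepsilon=2k^2B$, it follows that $(u+u^*)(p_i)\le\varepsilon$ and $\kappa t_i-\varepsilon\le u(p_i)\le\kappa t_i$. Consequently,

$$|u(p_2)-u(p_1)|\le2k^2B,\qquad u(p_3)-u(p_1)\ge(k-2k^2)B.$$

Theorem 3.1 now contradicts (17). Hence $\rho\lesssim1+\log\Lambda$.

This proves (14) when $\Lambda\ge e$. When $\Lambda\le e$ it gives $\rho\lesssim\tanh\rho$, and (16) applies. On $\mathbb H^n$, restrict the problem to a totally geodesic plane through $x,y,z$ and use the case $n=2$, $b=1$. ∎

**Example 3.1.** On the Euclidean plane, let

$$f(w)=\big[w_1^2+w_2^2,\ 2(w_1-1)^2+3(w_2-1)^2+4\big].$$

The endpoints are strictly convex, with minimizers $(0,0)$ and $(1,1)$. The midpoint is not efficient, since

$$f(0.45,0.54)=[0.4941,5.2398]\prec_{LU}[0.5,5.25]=f(0.5,0.5).$$

Thus [2, Theorem 3.2] does not hold as stated.

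The minimizers of $\underline f+\lambda\overline f$ are $\big(\frac{2\lambda}{1+2\lambda},\frac{3\lambda}{1+3\lambda}\big)$, and they trace an arc of a hyperbola. Three nearby points $x,z,y$ of this arc are not collinear and have $\Lambda$ as close to $1$ as desired. A linear stretch fixing the line $xy$ preserves $\Lambda$ and makes $d(z,[x,y])$ arbitrarily large. So Theorem 3.2 has no Euclidean counterpart.

## 4. Solvability and geodesic interpolation

### 4.1. Existence and structure of efficient points

**Definition 4.1.** The endpoints of $f$ *conflict* if there is no sequence $w_j\in\mathcal X$ with both $\underline f(w_j)\to\inf_{\mathcal X}\underline f$ and $\overline f(w_j)\to\inf_{\mathcal X}\overline f$. The infima may be $-\infty$.

We need an elementary fact about level sets, for which we claim no novelty.

**Lemma 4.1.** *If a convex function $g:\mathcal M\to\mathbb R$ is constant on $[p,q]$, where $p\ne q$, then that constant is its minimum value.*

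**Proof.** Let the constant be $0$, let $\gamma$ be the line $pq$, and put $S=H_{p,1/2}\circ H_{q,1/2}$. Then $g(Sw)\le g(w)/4$ for all $w$. The map $S$ is $\frac14$-Lipschitz, preserves $\gamma$, and fixes an interior point $o$ of $[p,q]$.

By Rauch's theorem, $dS$ has norm strictly less than $1/4$ on vectors normal to $\gamma$ at $o$. Hence $d(Sw,\gamma)\le\theta\,d(w,\gamma)$ near $o$, for some $\theta<1/4$. For any $w$, we obtain $S^jw\to o$ and $4^jd(S^jw,[p,q])\to0$. Since $g$ is Lipschitz near $o$, we conclude that $g(w)\ge4^jg(S^jw)\to0$. ∎

**Theorem 4.1.** *Let Assumption 2.1 hold.*

*(i) If the endpoints do not conflict, then $\mathcal E$ is the possibly empty set of their common minimizers on $\mathcal X$.*

*(ii) If they conflict, then $\mathcal E$ is nonempty, and $\underline f$ maps it homeomorphically onto a nondegenerate interval. Every level set $\{w\in\mathcal X:f(w)\preceq_{LU}[\underline a,\overline a]\}$ is compact. If $z\in\mathcal E$, $w_j\in\mathcal X$ and $f(w_j)\to f(z)$, then $w_j\to z$.*

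**Proof.** First let $z$ be efficient but not a common minimizer. If $w\in\mathcal X$ and $f(w)\preceq_{LU}f(z)$, then convexity and efficiency make $f$ constant on $[z,w]$. Lemma 4.1 forces $w=z$. Thus the convex function

$$\Phi=\max\{\underline f-\underline f(z),\ \overline f-\overline f(z)\}$$

vanishes at $z$ and is positive on the rest of $\mathcal X$. By compactness of spheres and convexity, for each $\delta>0$ there is $c>0$ such that $\Phi(w)\ge c\,d(w,z)$ whenever $w\in\mathcal X$ and $d(w,z)\ge\delta$. All level sets are therefore compact, and for feasible sequences

$$\limsup\Phi(w_j)\le0\quad\Longrightarrow\quad w_j\to z.\tag{21}$$

A common minimizing sequence would converge to $z$ by (21), making $z$ a common minimizer. Hence the endpoints conflict. This proves (i).

Now assume conflict, and define the convex nonincreasing function

$$\varphi(t)=\inf\{\overline f(w):w\in\mathcal X,\ \underline f(w)\le t\}.$$

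The set $J=\{t>\inf_{\mathcal X}\underline f:\varphi(t)>\inf_{\mathcal X}\overline f\}$ is nonempty by conflict, and so is a nondegenerate interval. Fix $t\in J$, and choose $x,y\in\mathcal X$ with $\underline f(x)<t$ and $\overline f(y)<\varphi(t)$.

For $R\ge d(x,y)$, let $\mathcal X_R=\{w\in\mathcal X:d(w,x)\le R\}$, and let $z_R$ minimize $\overline f$ on $\mathcal X_R\cap\{\underline f\le t\}$. Every such minimizer has $\underline f=t$, since otherwise a small step towards $y$ would improve it. Hence $z_R$ is efficient on $\mathcal X_R$. Since $\overline f(z_R)\ge\varphi(t)$, its ratio (13) is at most

$$\frac{\overline f(x)-\varphi(t)}{t-\underline f(x)}\cdot\frac{\underline f(y)-t}{\varphi(t)-\overline f(y)},$$

which does not depend on $R$.

By Theorem 3.2, the points $z_R$ remain in a bounded set. For large $R$, we thus have $d(z_R,x)<R$, and $z_R$ is efficient on $\mathcal X$ by convexity. Therefore $J\subset\underline f(\mathcal E)$.

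The first paragraph now gives compactness of level sets, the assertion about sequences, and injectivity of $\underline f$ on $\mathcal E$. Suppose that $z,z'\in\mathcal E$ and $\underline f(z)<t<\underline f(z')$. The value $\varphi(t)$ is attained by compactness, and it exceeds $\overline f(z')$ by efficiency of $z'$. So $t\in J$, and $\underline f(\mathcal E)$ is an interval.

Finally, $\overline f=\varphi\circ\underline f$ on $\mathcal E$, and a finite convex function on an interval is upper semicontinuous. By (21), the inverse of $\underline f|_{\mathcal E}$ is continuous. ∎

**Remark 4.1.** The proofs do not use the inequality $\underline f\le\overline f$. They therefore apply to a scalar convex program $\min\{h:g_1\le0,\dots,g_r\le0\}$ on $\mathcal M$, through the pair $(\max_i g_i,h)$ with $t=0$. If the program has a strictly feasible point and its value exceeds $\inf_{\mathcal M}h$, it has exactly one solution.

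**Example 4.1.** On $\mathbb R^2$, the convex objective $f(w)=[w_1^2,\ 2(w_1-1)^2+2+e^{w_2}]$ has conflicting endpoints. It has no efficient point, because decreasing $w_2$ always improves it. Thus Theorem 4.1 also fails in flat space.

### 4.2. Weighted sums and geodesic interpolation

For $\lambda>0$, let $x_\lambda$ denote any minimizer of $\underline f+\lambda\overline f$ on $\mathcal X$. Such a point is efficient.

**Algorithm 4.1.** Input: weights $0<\lambda<\mu$, minimizers $x_\lambda,x_\mu$, and an integer $N\ge1$.

1. Set $\lambda_j=\lambda(\mu/\lambda)^{j/N}$ for $0\le j\le N$.
2. Compute $x_{\lambda_j}$ for $0<j<N$.
3. Return the broken geodesic $\Gamma_N=\bigcup_{j<N}[x_{\lambda_j},x_{\lambda_{j+1}}]$.

**Theorem 4.2.** *Let Assumption 2.1 hold, let the endpoints conflict, and suppose that $x_\lambda,x_\mu$ exist for some $0<\lambda<\mu$. Let $\mathcal E_{\lambda,\mu}$ be the subarc of $\mathcal E$ between them. Then Algorithm 4.1 is well defined, and the Hausdorff distance in $\mathcal M$ satisfies*

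$$d_H(\mathcal E_{\lambda,\mu},\Gamma_N)\le C(n,b)\,\omega_n\!\left(\frac{\log(\mu/\lambda)}N\right).$$

*On $\mathbb H^n$, one may use $\omega_2$ and an absolute constant.*

**Proof.** The two optimality inequalities imply $\underline f(x_\lambda)\le\underline f(x_\mu)$ and $\overline f(x_\mu)\le\overline f(x_\lambda)$.

Consider a weight between $\lambda$ and $\mu$. For this weight, a point with $\overline f\ge\overline f(x_\lambda)$ does no better than $x_\lambda$, and a point with $\underline f\ge\underline f(x_\mu)$ does no better than $x_\mu$. The minimization can thus be restricted to a level set, which is compact by Theorem 4.1. So all $x_{\lambda_j}$ exist, and they occur in order along $\mathcal E$. It suffices to treat $N=1$.

Let $z$ be an interior point of $\mathcal E_{\lambda,\mu}$, and apply Theorem 3.2 with $x=x_\lambda$ and $y=x_\mu$. Optimality of these points bounds the two factors of (13) by $1/\lambda$ and $\mu$, respectively. Hence $\Lambda\le\mu/\lambda$, and the arc lies within the stated distance of $[x_\lambda,x_\mu]$.

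The projection of the arc onto this segment is connected and contains both ends. It is therefore the whole segment, which gives the other half of the Hausdorff estimate. ∎

For example, on $\mathbb H^n$ an accuracy $\delta\le1$ is reached with at most $1+C\delta^{-2}\log(\mu/\lambda)$ scalar minimizations, whatever the objective and the dimension.

## 5. Sharpness

**Theorem 5.1.** *In each of the following cases there are a convex problem (1) with conflicting endpoints, weights $\lambda<1<\mu$ with $\log(\mu/\lambda)\le L$, and weighted-sum minimizers $x=x_\lambda$, $z=x_1$, $y=x_\mu$ satisfying the stated bound. The constant $c>0$ is independent of $L$.*

*(i) On every manifold in Assumption 2.1, for all large $L$: $d(z,[x,y])\ge cL$.*

*(ii) For each $n\ge2$ and $b>1$, on a suitable manifold in Assumption 2.1, for all small $L>0$: $d(z,[x,y])\ge cL^{1/(2n-2)}$.*

*(iii) On $\mathbb H^n$, $n\ge2$, for all small $L>0$: $d(z,[x,y])\ge cL^{1/2}$.*

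**Proof.** (i) For small $\theta>0$, put $R=b^{-1}\log(1/\theta)$ and $\kappa=\frac12\sin(\theta/2)$. Choose segments $[z,x]$ and $[z,y]$ of length $R$ meeting at angle $\theta$, and define

$$g=d(\cdot,[z,x])+\kappa\,d(\cdot,x),\qquad h=d(\cdot,[z,y])+\kappa\,d(\cdot,y).$$

Their difference is bounded, so $f=[g,h+c']$ is a convex interval valued function on $\mathcal X=\mathcal M$ for large $c'$.

If $d(w,z)=s>0$, then $\overrightarrow{zw}$ makes an angle at least $\theta/2$ with one of the segments. Since $\exp_z^{-1}$ is $1$-Lipschitz, $w$ is at distance at least $2\kappa s$ from that segment. Hence

$$(g+h)(w)\ge2\kappa s+2\kappa(R-s)=(g+h)(z)>0.$$

Thus $z$ minimizes $g+h$. The endpoints conflict because $g(x)=h(y)=0$.

Both functions are $2$-Lipschitz, so $x$ is optimal for the weight $\lambda=\kappa/2$ and $y$ for $\mu=2/\kappa$. By comparison, $d(x,y)\le\theta\sinh(bR)/b\le1/2$. Therefore $d(z,[x,y])\ge R-1/2$, while $\log(\mu/\lambda)=2bR+O(1)$.

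(ii) Let $m=n-1$ and fix $1\le a_1<\dots<a_m\le b$. Give $\mathbb R\times\mathbb R^m$ the complete metric

$$ds^2+\sum_{i=1}^me^{2a_is}\,dq_i^2.$$

Its curvature operator is diagonal on the coordinate planes, whose curvatures are $-a_i^2$ and $-a_ia_j$. The curvature bounds of Assumption 2.1 follow. In the coordinates $w_i=e^{a_is}q_i$, the geodesic equations are

$$\ddot s=\sum_i a_i(\dot w_i-a_i\dot s\,w_i)^2,\qquad \ddot w_i=(a_i^2\dot s^2+a_i\ddot s)\,w_i.$$

Let $S=\operatorname{diag}(a_i^2)$. For small $r>0$, let $V$ be the invertible Vandermonde matrix with columns $(4r^2S)^j(1,\dots,1)^{\mathsf T}$, $0\le j<m$. Introduce coordinates $s=r\sigma$ and $w=\delta V\xi$. As $\delta\to0$ with $r$ fixed, the coefficients of the geodesic equations converge uniformly on $\mathcal B=\{\sigma^2+|\xi|^2\le1\}$ to those of

$$\ddot\sigma=0,\qquad\ddot\xi=\dot\sigma^2Z\xi,\qquad Z=r^2V^{-1}SV.\tag{22}$$

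The matrix $4Z$ is the companion matrix of $4r^2S$. It has ones below the diagonal and a last column of size $O(r^2)$. The only nonzero entry of its first row is $\pm\det(4r^2S)$. For small $r$, we therefore have

$$\|Z\|\le\tfrac12,\qquad|(Z\xi)_1|\le c_2r^{2m}|\xi|,$$

with $c_2>0$ independent of $r$.

Put $\Psi=\sigma^2+|\xi|^2-\frac14\sigma\xi_1^2$. On $\mathcal B$ its coordinate Hessian is at least $\frac32\dot\sigma^2+|\dot\xi|^2$, and $|\partial_\xi\Psi|\le5/2$. Along solutions of (22), this gives

$$\ddot\Psi\ge\tfrac14\dot\sigma^2+|\dot\xi|^2,\qquad|\ddot\xi_1|\le c_2r^{2m}\dot\sigma^2.$$

Set $\varepsilon=8c_2r^{2m}$ and

$$g=\varepsilon\Psi+\xi_1,\qquad h=\varepsilon\Psi-\xi_1+2.$$

For sufficiently small $\delta$, the functions $\Psi,g,h$ have positive definite Riemannian Hessians on $\mathcal B$, and $g\le h$ there.

The set $\mathcal X=\mathcal B\cap\{\Psi\le1/2\}$ is compact and connected, and it lies in the interior of $\mathcal B$. It is geodesically convex. Indeed, the set of pairs in $\mathcal X\times\mathcal X$ whose segment lies in $\mathcal X$ is nonempty and closed. It is also open, since nearby segments remain in $\mathcal B$, where $\Psi$ is convex along geodesics.

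Extend $g$ and $h$ from $\mathcal X$ to $\mathcal M$ by the infimal convolution [13]

$$\tilde g(p)=\min_{q\in\mathcal X}\{g(q)+L'd(p,q)\},$$

and likewise for $h$, where $L'$ is a common Lipschitz constant on $\mathcal X$. The extensions are convex by joint convexity of $d$, and $\tilde g\le\tilde h$. Let $f=[\tilde g,\tilde h]$.

For $|t|\le1/2$, the point with $\sigma=t^2/8$ and $\xi=(t,0,\dots,0)$ is interior to $\mathcal X$. It is critical for $\Psi-\kappa_t\xi_1$, where $\kappa_t=2t-t^3/16$. It is thus the unique minimizer on $\mathcal X$ for the weight

$$\frac{1+\varepsilon\kappa_t}{1-\varepsilon\kappa_t}.$$

Let $x,z,y$ correspond to $t=-\frac12,0,\frac12$. These minimizers are distinct, so there is no common minimizer. Since $\mathcal X$ is compact, the endpoints conflict.

For small $r$, the outer weights satisfy $\log(\mu/\lambda)\le5\varepsilon=40c_2r^{2n-2}$. Since $s$ is $1$-Lipschitz, $d(z,x)\ge r/32$. On the other hand, $d(x,y)\to0$ as $\delta\to0$. Taking $\delta$ small gives $d(z,[x,y])\ge r/64$. It remains to choose $r$ with $40c_2r^{2n-2}=L$.

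(iii) For $m=1$ and $a_1=1$, the manifold in (ii) is $\mathbb H^2$. Embed it totally geodesically in $\mathbb H^n$ and perform the extension there. ∎

## 6. Conclusions

In pinched negative curvature, the trade-off rates of a convex interval valued problem control the position of its efficient points. This yields a corrected and sharp form of the geodesic description proposed in [2]. It also gives a necessary and sufficient condition for solvability, and an interpolation error bound that does not depend on the objective.

Several questions remain open.

- The volume argument uses the lower curvature bound. We do not know whether Theorems 3.2 and 4.1 hold with only the upper bound.
- We have not estimated the growth of $C(n,b)$. Nor have we found the best exponent on other individual manifolds, such as complex hyperbolic space.
- Theorem 5.1 establishes sharpness for a single geodesic. An adaptive choice of many weights might improve the rate in Theorem 4.2.

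## References

1. Nguyen LT, Chang YL, Hu CC, Chen JS. Interval optimization problems on Hadamard manifolds. J Nonlinear Convex Anal. 2023;24(11):2489–2511.
2. Nguyen LT, Chang YL, Hu CC, Chen JS. Optimality and KKT conditions for interval valued optimization problems on Hadamard manifolds. Optimization.
3. Ishibuchi H, Tanaka H. Multiobjective programming in optimization of the interval objective function. Eur J Oper Res. 1990;48:219–225.
4. Touré C, Auger A, Brockhoff D, Hansen N. On bi-objective convex-quadratic problems. arXiv:1812.00289.
5. Zamani M, Glineur F, Hendrickx JM. On the set of possible minimizers of a sum of convex functions. IEEE Control Syst Lett. 2024.
6. Liu K, Absil PA, Chen J. MPFA: a Pareto front approximation method for Riemannian bi-objective optimization. arXiv:2609.09857.
7. Bridson MR, Haefliger A. Metric spaces of non-positive curvature. Springer; 1999.
8. Innami N. Splitting theorems of Riemannian manifolds. Compos Math. 1982;47:237–247.
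9. Kristály A, Li C, López-Acedo G, Nicolae A. What do 'convexities' imply on Hadamard manifolds? J Optim Theory Appl. 2016;170:1068–1074.
10. Criscitiello C, Boumal N. Curvature and complexity: better lower bounds for geodesically convex optimization. COLT; 2023. arXiv:2306.02959.
11. Karcher H. Riemannian center of mass and mollifier smoothing. Commun Pure Appl Math. 1977;30:509–541.
12. Udrişte C. Convex functions and optimization methods on Riemannian manifolds. Kluwer; 1994.
13. Azagra D, Ferrera J. Inf-convolution and regularization of convex functions on Riemannian manifolds of nonpositive curvature. Rev Mat Complut. 2006;19:323–345.
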